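\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}
\title{\bf A short proof of the stable limit theorem for the local linear
drift estimator under $\alpha$-stable L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We give a short, self-contained proof of the
consistency and stable limit theorems of Song and Lin for the local linear
drift estimator of a discretely observed stochastic differential equation with
$\alpha$-stable noise. One elementary bound on characteristic functions
replaces the moment inequality and the limit theorem for stable integrals, and
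a variance bound replaces the exponential inequality for mixing sequences. For
$1<\alpha<2$ no hypothesis is added, and weights of both signs are allowed. At
$\alpha=1$ we show that the original statement is false, and we prove it under
a logarithmic condition on the sampling step.

\medskip
\noindent{\bf Keywords}: local linear estimator; stable L\'evy motion;
exponential martingale; consistency; stable limit theorem.

\medskip
\noindent{\bf Mathematics Subject Classification}: 60G52; 62G20; 62M05; 60F05.

\section{Introduction}

Interest rates and asset prices are often modelled in continuous time, and the
form of their drift is rarely known in advance. For diffusions driven by
Brownian motion, Bandi and Phillips \cite{BP} studied Nadaraya--Watson
estimators of the coefficients, and Fan and Zhang \cite{FZ} studied local
linear ones, which have better bias properties (see Fan and Gijbels
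\cite{FG}).

Jumps and heavy tails lead to the model
\begin{equation}\label{sde}
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t .
\end{equation}
Here $Z$ is a L\'evy process with respect to a filtration satisfying the usual
conditions, $X_0$ is independent of $Z$, and $Z_1$ has the stable law
$S_\alpha(1,\beta,0)$:
\begin{equation}\label{psi}
Ee^{iuZ_1}=e^{-\psi(u)},\qquad
\psi(u)=|u|^\alpha\Big(1-i\beta\sgn(u)\tan\frac{\pi\alpha}{2}\Big),
\end{equation}
with $1<\alpha<2$ and $|\beta|\le1$. We also allow $\alpha=1$. In that case
\eqref{psi} has a meaning only for $\beta=0$, and $\psi(u)=|u|$.

Parametric estimation in such models was treated by Hu and Long \cite{HL} and,
recently, by Kulyk and Masuda \cite{KM}. Long and Qian \cite{LQ} found the
stable limit law of the Nadaraya--Watson estimator of $\mu$. Song and Lin
\cite{SL} obtained the corresponding theorem for the local linear estimator,
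which was also studied by Wang and Zhang \cite{WZ}. The proof in \cite{SL}
rests on three imported results. Two come from \cite{LQ}: a limit theorem for
stable stochastic integrals, and a moment inequality extending that of
Rosi\'nski and Woyczy\'nski \cite{RW}. The third is the exponential inequality
of Bosq \cite{Bo} for strongly mixing sequences.

The proof given here uses none of the three. Its starting point is an
inequality for the characteristic function of a stochastic integral
(Lemma 3.1), which follows in a few lines from It\^o's formula. This inequality
bounds the increments of $X$, bounds the probability that $X_t$ lies in a short
interval, and identifies the limit law. The outcome is a single expansion of
the estimator, from which consistency and both parts of the limit theorem are
read off.

Section 2 defines the estimator and lists the hypotheses. Section 3 states the
lemmas and theorems and compares them with earlier work. Section 4 contains all
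the proofs.

\section{The Local Linear Estimator and the Assumptions}

The process is observed at the times $t_j=j\Delta$, $0\le j\le n$, where
$\Delta=\Delta_n$. Fix a point $x$, a kernel $K$ and a bandwidth $h=h_n$. Sums
over $j$ run from $0$ to $n-1$. We write $\pto$ and $\Rightarrow$ for
convergence in probability and in law, and we put
\[
N=n\Delta h,\qquad U_j=\frac{X_{t_j}-x}{h},\qquad
m_n(g)=\frac1{nh}\sum_j g(U_j),\qquad K_k=\int u^kK(u)\,du .
\]
The function $u\mapsto u^kg(u)$ is denoted by $u^kg$, and $s_k=m_n(u^kK)$.

The local linear estimator $\hat\mu(x)$ is the intercept in the least squares
regression of $(X_{t_{j+1}}-X_{t_j})/\Delta$ on $X_{t_j}-x$ with weights
$K(U_j)$. Explicitly,
\begin{equation}\label{est}
\hat\mu(x)=\frac1N\sum_j w_n(U_j)(X_{t_{j+1}}-X_{t_j}),\qquad
w_n(u)=K(u)\,\frac{s_2-s_1u}{s_0s_2-s_1^2}.
\end{equation}
We set $w_n=0$ if the denominator vanishes. Otherwise,
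\begin{equation}\label{repro}
m_n(w_n)=1,\qquad m_n(uw_n)=0 .
\end{equation}

The hypotheses are those of \cite{SL}.

\head{(A.1).} $\mu\in C^2(\mathbb R)$, the functions $\mu'$ and $\mu''$ are
bounded, and $\sigma$ is Lipschitz.

\head{(A.2).} $0<\sigma_0\le\sigma\le\sigma_1$ for some constants
$\sigma_0,\sigma_1$.

\head{(A.3).} Equation \eqref{sde} has a unique invariant law $F$, and $X$ is
its stationary solution. The strong mixing coefficients satisfy
$\alpha_X(t)\le c_0\rho^t$ with $0<\rho<1$.

\head{(A.4).} $F$ has a positive density $f\in C^1(\mathbb R)$.

\head{(A.5).} $K$ is a square integrable probability density with compact
support.

\head{(A.6).} $h\to0$, $\Delta\to0$ and $N\to\infty$ as $n\to\infty$.

\head{Remark 2.1.} Song and Lin also take stationarity to be part of (A.3); see
\cite[Remark 2.1]{SL}. The kernel need not be symmetric or bounded. By (A.1),
equation \eqref{sde} has a unique strong solution from each starting point $y$,
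and these solutions form a Markov family. We write $P_y$ and $E_y$ for the
solution started at $y$. By (A.1) and (A.2), $\sigma^\alpha$ is bounded and
Lipschitz.

\section{Technical Lemmas and Asymptotic Results}

Throughout, $1\le\alpha<2$ and (A.1)--(A.6) hold. The letter $C$ denotes
constants that depend only on the model, on $x$, and on the kernel or test
function under consideration.

\head{Lemma 3.1.} {\it Let $\phi$ be a real, locally bounded, predictable
process, and put $I_t=\int_0^t\phi_s\,dZ_s$ and $A_t=\int_0^t\psi(\phi_s)\,ds$.
For every $T>0$ and every complex number $c$ with $\re c\ge0$,}
\[
\big|Ee^{iI_T}-e^{-c}\big|\le4\,E\big[1\wedge|A_T-c|\big].
\]

\head{Remark 3.1.} This is a quantitative form of the classical method of
stochastic exponentials (Jacod and Shiryaev \cite[Chapter VIII]{JS}). The same
idea underlies the principle of conditioning; see Jakubowski \cite{Ja} and
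Peccati and Taqqu \cite{PT}.

\head{Lemma 3.2.} {\it Let $V_t=\sup_{s\le t}|X_s-X_0|$. For $y\in\mathbb R$,
$0<t\le1$ and $\lambda>0$,}
\[
P_y(V_t>\lambda)\le C(1+|y-x|)^\alpha\,t\,\lambda^{-\alpha}.
\]

\head{Lemma 3.3.} {\it For $y\in\mathbb R$, $t\ge1$ and $0<r<1/2$, we have
$P_y(|X_t-x|\le r)\le Cr^{1/6}$.}

\head{Remark 3.2.} The maximal inequality behind Lemma 3.2 goes back to Gin\'e
and Marcus \cite{GM}; here it is derived from Lemma 3.1. The proof of Lemma 3.3
freezes the coefficients over a short final time interval, an idea of Fournier
and Printems \cite{FP}. It then applies the smoothing argument of Esseen
\cite{Es}.

\head{Lemma 3.4.} {\it If $g:\mathbb R\to\mathbb C$ is integrable and has
compact support, then $m_n(g)\pto f(x)\int g$.}

\head{Remark 3.3.} The proof treats short and long lags separately. This is
standard in the estimation of invariant densities; see Amorino and Gloter
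\cite{AG}, where a bound on the transition density plays the role of Lemma 3.3.
That lemma serves only to remove a logarithm, and it can be skipped if
$N/\log(1/h)\to\infty$. The argument in \cite{SL} does not cover slower growth
of $N$: the bound that (A.3) gives for the left side of (4.6) there has order
$h^{-3/2}\sqrt N\rho^{\sqrt N/2}$, which need not vanish under (A.6).

\head{Lemma 3.5.} {\it For a real function $g$, put
\[
\xi_n(g)=N^{-1/\alpha}\sum_j g(U_j)\int_{t_j}^{t_{j+1}}\sigma(X_{s-})\,dZ_s .
\]
If $g\in L^\alpha(\mathbb R)$ is deterministic and has compact support, then
$\xi_n(g)$ converges in law, and}
\[
Ee^{i\theta\xi_n(g)}\longrightarrow
\exp\Big\{-\sigma^\alpha(x)f(x)\int\psi(\theta g(u))\,du\Big\},
\qquad\theta\in\mathbb R .
\]

To state the main results, let $K^*(u)=K(u)(K_2-K_1u)$ and
\begin{gather*}
\Lambda(x)=\frac{(K_2-K_1^2)f(x)^{1-1/\alpha}}
{\sigma(x)\big(\int|K^*|^\alpha\big)^{1/\alpha}},\qquad
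\Gamma_\mu(x)=\frac{\mu''(x)(K_2^2-K_1K_3)}{2(K_2-K_1^2)},\\
\beta^*=\beta\,\frac{\int|K^*|^\alpha\sgn K^*}{\int|K^*|^\alpha},\qquad
\delta_n=\begin{cases}\Delta^{1/\alpha},&1<\alpha<2,\\
\Delta\log(nh),&\alpha=1.\end{cases}
\end{gather*}
Note that $\int K^*=K_2-K_1^2>0$, this being the variance of a density.

\head{Proposition 3.1.} {\it There are random variables
$\zeta_n\Rightarrow S_\alpha(1,\beta^*,0)$ such that}
\begin{equation}\label{exp}
\hat\mu(x)-\mu(x)=h^2\big(\Gamma_\mu(x)+o_p(1)\big)+O_p(\delta_n)
+\frac{\zeta_n}{N^{1-1/\alpha}\Lambda(x)} .
\end{equation}

\head{Theorem 3.1.} {\it If $1<\alpha<2$, then $\hat\mu(x)\pto\mu(x)$.}

\head{Theorem 3.2.} {\it If $1<\alpha<2$, suppose that
$N^{1-1/\alpha}\Delta^{1/\kappa}=O(1)$ for some $\kappa>\alpha$. If $\alpha=1$,
suppose that $\Delta\log(nh)\to0$.

{\rm(i)} If $N^{1-1/\alpha}h=O(1)$, then
\[
N^{1-1/\alpha}\Lambda(x)\big(\hat\mu(x)-\mu(x)\big)
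\Rightarrow S_\alpha(1,\beta^*,0).
\]

{\rm(ii)} If $N^{1-1/\alpha}h^2=O(1)$, then}
\[
N^{1-1/\alpha}\Lambda(x)\big(\hat\mu(x)-\mu(x)-h^2\Gamma_\mu(x)\big)
\Rightarrow S_\alpha(1,\beta^*,0).
\]

\head{Remark 3.4.} These are Theorems 3.1 and 3.2 of \cite{SL}, with two
differences in the second.

First, \cite{SL} has $\int(K^*)^\alpha$ in $\Lambda(x)$ and $\beta$ in the
limit. For $\alpha>1$ that integral presupposes $K^*\ge0$, which holds, for
instance, for every symmetric kernel. Then $\beta^*=\beta$ and the two
statements coincide. Theorem 3.2 also gives the correct scale and skewness when
$K^*$ changes sign. This happens for every one-sided kernel, because
$\int uK^*=0$.

Second, although the model of \cite{SL} has $1<\alpha<2$, the limit theorem
there includes $\alpha=1$. At that value its rate conditions follow from (A.6).
The next proposition shows that the resulting assertion is false, so our
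condition at $\alpha=1$ cannot be deleted. The proposition is not used in the
proofs of the theorems.

\head{Proposition 3.2.} {\it For $\alpha=1$ there are a model, a symmetric
kernel and a sampling scheme satisfying {\rm(A.1)--(A.6)} for which
$\hat\mu(0)\pto+\infty$.}

\section{Proofs}

We use repeatedly that $\re\psi(u)=|u|^\alpha$, that
$|\psi(u)|\le C|u|^\alpha$, and that $\psi(au)=a^\alpha\psi(u)$ for $a>0$. We
write $L=\sup|\mu'|$ and $M_t=\int_0^t\sigma(X_{s-})\,dZ_s$, and we take $n$
large whenever needed.

\head{Proof of Lemma 3.1.} Let $(b,0,\Pi)$ be the L\'evy triplet of $Z$. By
It\^o's formula,
\[
e^{iI_t}-\int_0^te^{iI_{s-}}\Big\{ib\phi_s+
\int\big(e^{i\phi_sz}-1-i\phi_sz1_{\{|z|\le1\}}\big)\Pi(dz)\Big\}ds
\]
is a local martingale. The expression in braces equals $-\psi(\phi_s)$ by the
L\'evy--Khintchine formula. Integration by parts then shows that $e^{iI_t+A_t}$
is a local martingale. It is bounded up to the time
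$\tau=T\wedge\inf\{t:\re A_t\ge\re c+1\}$. Hence $Y=e^{iI_\tau+A_\tau-c}$
satisfies $EY=e^{-c}$ and $|Y|\le e$.

If $|A_T-c|<1$, then $\tau=T$ because $\re A$ is nondecreasing, and so
$|Y-e^{iI_T}|=|e^{A_T-c}-1|\le e|A_T-c|$. In any case
$|Y-e^{iI_T}|\le e+1<4$. Taking expectations proves the lemma. \done

\head{Proof of Lemma 3.2.} Let $M_t^*=\sup_{s\le t}|M_s|$ and
$\tau=t\wedge\inf\{s:|M_s|>\lambda\}$. Lemma 3.1, with
$\phi_s=u\sigma(X_{s-})1_{\{s\le\tau\}}$ and $c=0$, gives
$|1-E_ye^{iuM_\tau}|\le Ct|u|^\alpha$. By the usual truncation inequality for
characteristic functions,
\[
P_y(M_t^*>\lambda)\le P_y(|M_\tau|\ge\lambda)
\le\frac\lambda2\int_{-2/\lambda}^{2/\lambda}|1-E_ye^{iuM_\tau}|\,du
\le Ct\lambda^{-\alpha}.
\]
With a larger $C$, the same tail bound holds for $t^{1/\alpha}+M_t^*$, since it
is trivial when $\lambda\le2t^{1/\alpha}$. The lemma now follows from
Gronwall's inequality, which gives
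\[
V_t\le e^{L}\big(t|\mu(y)|+M_t^*\big)
\le C(1+|y-x|)\big(t^{1/\alpha}+M_t^*\big).\tag*{$\Box$}
\]

\head{Proof of Lemma 3.3.} Put $\varepsilon=r^{\alpha-1/3}<1$. By the Markov
property at time $t-\varepsilon$, it is enough to bound
$p=P_y(|X_\varepsilon-x|\le r)$ uniformly in $y$. If $|y-x|>1$, Lemma 3.2 gives
$p\le P_y(V_\varepsilon>|y-x|/2)\le C\varepsilon\le Cr^{1/6}$.

Now let $|y-x|\le1$ and $|u|\le1/r$. Apply Lemma 3.1 with
$\phi_s=u\sigma(X_{s-})$, $T=\varepsilon$ and
$c=\varepsilon\sigma^\alpha(y)\psi(u)$. We have
\[
|A_\varepsilon-c|\le C\varepsilon|u|^\alpha V_\varepsilon,\qquad
|X_\varepsilon-y-\varepsilon\mu(y)-M_\varepsilon|\le L\varepsilon V_\varepsilon,
\]
and both $\varepsilon|u|^\alpha$ and $\varepsilon|u|$ are at most $r^{-1/3}$.
Therefore
\[
|E_ye^{iuX_\varepsilon}|\le e^{-\varepsilon\sigma_0^\alpha|u|^\alpha}
+CE_y\big[1\wedge r^{-1/3}V_\varepsilon\big].
\]
By Lemma 3.2, the last expectation is at most
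$r^{1/6}+P_y(V_\varepsilon>r^{1/2})\le r^{1/6}+Cr^{\alpha/2-1/3}\le Cr^{1/6}$.
Finally, take $z=(X_\varepsilon-x)/r$ in the inequality
$1_{\{|z|\le1\}}\le4(1-\cos z)/z^2=2\int_{-1}^1(1-|v|)e^{ivz}dv$. This gives
\[
p\le2r\int_{-1/r}^{1/r}|E_ye^{iuX_\varepsilon}|\,du
\le Cr\varepsilon^{-1/\alpha}+Cr^{1/6}
=Cr^{1/(3\alpha)}+Cr^{1/6}\le Cr^{1/6}.\tag*{$\Box$}
\]

\head{Proof of Lemma 3.4.} By stationarity,
\begin{equation}\label{mean}
Em_n(g)=\int g(u)f(x+hu)\,du\longrightarrow f(x)\int g .
\end{equation}
Applied to $|g|1_{\{|g|>R\}}$, this shows that the part of $g$ above a high
level $R$ contributes arbitrarily little in $L^1(P)$. So we may assume that $g$
is bounded, and also that it is real.

Let $\gamma_k=|\operatorname{Cov}(g(U_0),g(U_k))|$. For every $k$ we have
$\gamma_k\le Eg^2(U_0)\le Ch$. For $k\Delta\ge1$, the Markov property and
Lemma 3.3 give $\gamma_k\le Ch\cdot h^{1/6}+Ch^2\le Ch^{7/6}$. The covariance
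inequality for bounded variables gives
$\gamma_k\le4\|g\|_\infty^2\alpha_X(k\Delta)\le C\rho^{k\Delta}$. Use the first
bound when $k\Delta<1$. When $k\Delta\ge1$, use the geometric mean of the other
two with weights $6/7$ and $1/7$. In both cases
$\gamma_k\le Ch\rho^{k\Delta/7}$, so
\[
\operatorname{Var}m_n(g)\le\frac2{nh^2}\sum_{k\ge0}\gamma_k\le\frac CN
\longrightarrow0.\tag*{$\Box$}
\]

\head{Proof of Lemma 3.5.} Integrating the tail bound of Lemma 3.2 gives, for
$R\ge1$,
\begin{equation}\label{osc}
\sup_{|y-x|\le1}E_y[R\wedge V_\Delta]\le\Delta^{1/\alpha}
+C\Delta\int_{\Delta^{1/\alpha}}^R\lambda^{-\alpha}d\lambda .
\end{equation}
Replacing $g$ by $\theta g$, we may take $\theta=1$. We have
$\xi_n(g)=\int_0^{t_n}\phi_s\,dZ_s$, where
$\phi_s=N^{-1/\alpha}g(U_j)\sigma(X_{s-})$ on $(t_j,t_{j+1}]$. For this
integrand,
\[
A_{t_n}=\frac1N\sum_j\psi(g(U_j))\int_{t_j}^{t_{j+1}}\sigma^\alpha(X_s)\,ds .
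\]
Since $X$ is stationary and $\sigma^\alpha$ is bounded and Lipschitz,
\[
E\big|A_{t_n}-\sigma^\alpha(x)\,m_n(\psi\circ g)\big|
\le\frac Ch\,E\big[|g(U_0)|^\alpha\big(h+(1\wedge V_\Delta)\big)\big].
\]
Condition on $X_0$. The right side tends to $0$ by \eqref{mean} for
$|g|^\alpha$ and \eqref{osc} with $R=1$. Lemma 3.4 now yields
$A_{t_n}\pto c:=\sigma^\alpha(x)f(x)\int\psi\circ g$, and Lemma 3.1 gives
$Ee^{i\xi_n(g)}\to e^{-c}$. The limit in the statement is continuous in
$\theta$, so $\xi_n(g)$ converges in law. \done

\head{Proof of Proposition 3.1.} By Lemma 3.4, $s_k\pto f(x)K_k$ for every $k$.
We may therefore work on the event $s_0s_2>s_1^2$, whose probability tends to
one. Moreover,
\begin{equation}\label{w}
w_n=w+a_nK+b_n\,uK,\qquad w=\frac{K^*}{f(x)(K_2-K_1^2)},
\end{equation}
with random numbers $a_n,b_n\pto0$. In particular, $|w_n(u)|\le O_p(1)K(u)$
uniformly in $u$. Inserting \eqref{sde} into \eqref{est} and using
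\eqref{repro}, we obtain
\[
\hat\mu(x)-\mu(x)=B_n+D_n+N^{1/\alpha-1}\xi_n(w_n),
\]
where
\begin{align*}
B_n&=\frac1{nh}\sum_jw_n(U_j)\big[\mu(x+hU_j)-\mu(x)-\mu'(x)hU_j\big],\\
D_n&=\frac1N\sum_jw_n(U_j)\int_{t_j}^{t_{j+1}}
\big[\mu(X_s)-\mu(X_{t_j})\big]ds .
\end{align*}

\noindent{\it The bias $B_n$.} By Taylor's formula on the support of $K$,
\[
\frac{B_n}{h^2}=\frac{\mu''(x)}2\cdot\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}
+o(1)\,m_n(|w_n|)\pto\Gamma_\mu(x).
\]

\noindent{\it The discretization error $D_n$.} Let
$V^{(j)}=\sup_{t_j\le s\le t_{j+1}}|X_s-X_{t_j}|$. Then
\[
|D_n|\le O_p(1)\cdot\frac1{nh}\sum_jK(U_j)V^{(j)} .
\]
By Lemma 3.2, the probability that $V^{(j)}>nh$ for some $j$ with
$K(U_j)\ne0$ is at most $Cnh\cdot\Delta(nh)^{-\alpha}\le C\Delta\to0$. So we may
replace each $V^{(j)}$ by $(nh)\wedge V^{(j)}$. The normalized sum then has
mean at most $C\delta_n$, by \eqref{mean} and \eqref{osc} with $R=nh$. (For
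$\alpha=1$ we use here that $1/\Delta\le nh$.) Thus $D_n=O_p(\delta_n)$.

\medskip
\noindent{\it The noise.} The sequences $\xi_n(K)$ and $\xi_n(uK)$ are tight by
Lemma 3.5. Since $\xi_n$ is linear, \eqref{w} gives
$\xi_n(w_n)=\xi_n(w)+o_p(1)$. The function $w$ is deterministic, so Lemma 3.5
applies to it, with exponent
\[
\sigma^\alpha(x)f(x)\int\psi(\theta w(u))\,du
=\Big|\frac\theta{\Lambda(x)}\Big|^\alpha
\Big(1-i\beta^*\sgn(\theta)\tan\frac{\pi\alpha}2\Big).
\]
The last factor is read as $1$ when $\alpha=1$. Hence
$\zeta_n=\Lambda(x)\xi_n(w_n)\Rightarrow S_\alpha(1,\beta^*,0)$. \done

\head{Proof of Theorem 3.1.} For $\alpha>1$, each term on the right of
\eqref{exp} tends to $0$ in probability. \done

\head{Proof of Theorem 3.2.} We have $N^{1-1/\alpha}\delta_n\to0$. For
$\alpha>1$ this quantity is $O(\Delta^{1/\alpha-1/\kappa})$, and for $\alpha=1$
its convergence is assumed. Multiplying \eqref{exp} by
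$N^{1-1/\alpha}\Lambda(x)$ gives (ii). Under the hypothesis of (i) we have
$N^{1-1/\alpha}h^2\to0$, so (i) follows from (ii). \done

\medskip
The theorems are now proved. It remains to give the counterexample.

\head{Proof of Proposition 3.2.} Let $\alpha=1$, $\sigma\equiv1$, $x=0$,
$K=\frac12 1_{[-1,1]}$, $h=\Delta$, and
\[
\mu(y)=-y+\nu(y),\qquad \nu(y)=\frac{\sqrt{1+y^2}}{\log(2+y^2)}>0 .
\]

\noindent{\it The assumptions.} Conditions (A.1), (A.2) and (A.5) are clear.
For (A.3) we use Kulik \cite[Proposition 0.1]{Ku}. It concerns a scalar
equation with additive jump noise and a locally Lipschitz drift such that
$\mu(y)/y$ has a negative limit as $|y|\to\infty$. Suppose that the L\'evy
measure $\Pi$ is nonzero and $\int_{|z|>1}|z|^q\Pi(dz)<\infty$ for some $q>0$.
Then there is a unique invariant law $F$, and from every starting point the
law of $X_t$ converges to $F$ in total variation at a fixed exponential rate.
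These conditions hold here, with $q=1/2$. Such convergence implies that the
stationary Markov process is exponentially $\beta$-mixing (Bradley
\cite[Section 3]{Br}), and (A.3) follows.

Invariance gives $|D|F+(\mu F)'=0$ in the sense of distributions, where $|D|$
is the Fourier multiplier with symbol $|u|$. The low-frequency part of $|D|F$
is smooth, and the principal symbol $|u|+iu\mu(y)$ does not vanish for
$u\ne0$. An elliptic pseudodifferential equation with a smooth right side has
only smooth solutions \cite[Section 18.1]{Ho}. Hence $F$ has a smooth density
$f$, and
\[
(\mu f)'(y)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y+z)-f(y)}{z^2}\,dz .
\]
At a zero of $f$ we would also have $f'=0$, so the left side would vanish while
the right side would be positive. This proves (A.4).

\medskip
\noindent{\it The divergence.} For $t\ge t_j$, variation of constants gives
\begin{equation}\label{voc}
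X_t-X_{t_j}=(e^{t_j-t}-1)X_{t_j}+\int_{t_j}^te^{s-t}dZ_s
+\int_{t_j}^te^{s-t}\nu(X_s)\,ds .
\end{equation}
Insert this, with $t=t_{j+1}$, into \eqref{est}, for any scheme satisfying
(A.6). The first term contributes $0$, by \eqref{repro}. The second contributes
$O_p(1)$. Indeed, by \eqref{w} it suffices to consider the weights $g=K$ and
$g=uK$. For these, Lemmas 3.1 and 3.4 give convergence in law, because now
$A_{t_n}=|\theta|\,m_n(|g|)(1-e^{-\Delta})/\Delta$. Finally,
$w_n\ge K/(2f(0))$ with probability tending to one. On that event the third
term contributes at least a fixed positive multiple of
\[
Q(n,\Delta)=\frac1{n\Delta^2}\sum_j1_{\{|X_{t_j}|\le\Delta\}}
\int_{t_j}^{t_{j+1}}\nu(X_s)\,ds .
\]

By \eqref{voc}, under $P_y$ the variable $X_s$ is at least $e^{-s}y$ plus a
Cauchy variable of scale $1-e^{-s}$. Since $\int^\infty dz/(z\log z)=\infty$,
it follows that $E_y\nu(X_s)=\infty$ for all $y$ and all $s>0$. For fixed
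$\Delta$, the summands of $Q(n,\Delta)$ thus form a nonnegative stationary
ergodic sequence with infinite mean. By the ergodic theorem,
$Q(n,\Delta)\to\infty$ almost surely as $n\to\infty$.

Choose increasing integers $n_k\ge k^3$ such that $P(Q(n,1/k)\le k)\le1/k$ for
all $n\ge n_k$. Put $\Delta_n=h_n=1/k$ for $n_k\le n<n_{k+1}$. Then (A.6) holds
and $Q(n,\Delta_n)\pto\infty$, so $\hat\mu(0)\pto+\infty$. \done

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup
\end{document}
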